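# Optimal Input-Aware Task Offloading for Dense Vehicular Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle learns which of its neighbors are fast by offloading tasks to them, and it can lower the cost of learning by experimenting on small tasks. Existing analyses credit this *input-awareness* with at most a logarithmic factor in regret. We ask what it is worth in dense traffic, where many short-lived neighbors compete for a limited supply of small tasks. For $K$ neighbors with mean contact time $L$, and power laws for the smallest tasks and fastest vehicles, we determine the optimal regret per task for every $K$, up to logarithmic factors. Input-awareness can change the exponent. For example, sizes uniform on an interval starting at zero reduce a regret of order $K/L$ to $(K/L)^2$ over a range of densities. In that range we also find the exact leading constant. It is attained by matching vehicles to a ladder of task sizes, and no rule based on a single size threshold attains it.

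## I. Introduction

In vehicular edge computing (VEC), a task vehicle (TaV) sends computation tasks to nearby service vehicles (SeVs). The delay of a task is its input size times the per-bit delay of the chosen SeV. Per-bit delays are unknown and SeVs come and go, so the TaV must keep learning while it offloads.

Sun et al. [1] treat this as a multi-armed bandit (MAB) problem. Their ALTO algorithm adapts to the arrival times of SeVs and explores mainly on small tasks. In their analysis, input-awareness reduces the coefficient of a logarithmic regret bound.

When a few SeVs stay for a long time, small tasks are plentiful. On a busy road they are scarce. Each newcomer needs several of them, and a fast newcomer goes unused while it waits. This raises the question studied here: *how does the value of input-awareness depend on the traffic density?* The contributions are the following.

1) We determine the optimal regret at every density, up to logarithmic factors. It has three terms, which come from comparing fast SeVs, waiting for small tasks, and running out of small tasks. Beyond a critical density it saturates. The gain over all policies that ignore sizes can be a power of the contact time, and ALTO obtains none of this polynomial gain.

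2) In the regime where small tasks run out, we find the exact leading constant. It combines the Lai–Robbins sample requirement with the Lorenz curve of the task sizes.

3) We give an algorithm that achieves these bounds by testing SeVs on larger tasks as they become more promising. We also prove that, when sizes extend down to zero, a single size threshold cannot achieve the optimal constant.

Section II reviews earlier work, Section III gives the model, and Section IV the algorithm. Section V states the results, Section VI works through examples, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Input-Aware Learning Algorithms

Wu, Guo and Liu [2] introduced opportunistic bandits, in which an observed load multiplies the regret. For a fixed set of arms they obtain a smaller coefficient of $\ln T$, and bounded regret for binary loads whose lower value is zero. ALTO [1] combines their index with the volatile upper confidence bound (UCB) index of [3]. Cho and Xiao [4] use size-dependent exploration in an adversarial offloading model. These works do not determine the optimal regret when the number of arms grows with their lifetime.

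### B. Bandits with Many or Mortal Arms

Our traffic model is the timed-death model of Chakrabarti et al. [5]. Suppose a random arm is $z$-optimal with probability of order $z^\beta$, where $\beta\ge1$. With infinitely many arms and horizon $T$, the optimal regret per round is $T^{-1/(\beta+1)}$ [6], and the optimal simple regret is $T^{-1/\max\{2,\beta\}}$ [7], both up to logarithms. Our saturation exponent interpolates between these two.

Bayati et al. [8] analyze subsampling and the transition from few arms to many. Chan and Hu [9] show that the Lai–Robbins constant [10] decreases when the number of arms grows polynomially. Zheng, Xu and Yang [11] screen arriving arms within an elimination scheme. None of [5]–[11] has random loads.

We borrow subsampling from [6], [8], staged elimination from [12], the UCB rule from [13], pilot samples from [14], and a change-of-measure inequality from [15]. The new part is the allocation of task sizes among tests, together with the matching lower bounds.

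## III. System Model and Problem Formulation

### A. System Overview

The TaV has $K\ge2$ candidate SeVs, occupying positions $1,\dots,K$. Between consecutive periods each SeV leaves with probability $1/L$, independently of everything else, and a newcomer takes its position. The *age* of an SeV is the number of earlier periods in which it was present.

SeV $n$ has mean bit delay $\mu_0+\theta_n$. The unknown parameters $\theta_n\in[0,1]$ are i.i.d. with law $G$, and we write $G(z)=G([0,z])$. The density $g$ is bounded, positive on $(0,1)$, and of exact order $\theta^{\beta-1}$ as $\theta\downarrow0$, for some $\beta\ge1$. Thus
$$g(z)\le Cz^{\beta-1},\qquad G([3z/4,z])\ge cz^\beta\qquad(0<z\le1).\tag{1}$$
The smallest of $k$ such parameters has mean at most $C\epsilon_k$, where $\epsilon_k=k^{-1/\beta}$.

Throughout, $c,C>0$ are constants that may change from line to line and do not depend on $K$, $L$ or the horizon. We take $L$ sufficiently large. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln L$.

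### B. Task Offloading Procedure

**SeV discovery:** At the start of period $t$, the TaV sees which SeVs have been replaced.

**Task generation:** It then sees a task of size $x_t=Q(\xi_t)$. The *ranks* $\xi_t$ are i.i.d. uniform on $(0,1)$, and the quantile function $Q$ is scaled so that $\mathbb E x_t=1$. The TaV knows the rank, breaking ties between equal sizes at random. We assume that, for some $q>0$ and $s\ge0$,
$$Q(p)\sim qp^s\quad(p\downarrow0),\qquad\text{and we put }\gamma=\frac1{1+s}.\tag{2}$$
Exponential sizes and sizes uniform on $[0,2]$ have $s=1$. Sizes bounded away from zero have $s=0$. The *Lorenz curve* is $\Lambda(p)=\int_0^pQ$. From (2),
$$Q(p)\le Cp^s\ \ (p\le\tfrac12),\qquad \Lambda(p)\ge cp^{1+s}\ \ (p\le1),\qquad \Lambda(p)\sim\gamma qp^{1+s}\ \ (p\downarrow0).\tag{3}$$

**Result feedback:** The TaV selects an SeV $a_t$ and observes its bit delay. As in [1], the bit delays of an SeV are i.i.d. and independent of the sizes. We take their law from a one-parameter natural exponential family whose open range of means contains $[\mu_0,\mu_0+1]$. This covers Gaussian, exponential and two-valued delays.

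Let $d(\theta,\theta')$ be the Kullback–Leibler divergence between two such laws. It is continuous and lies between $c(\theta-\theta')^2$ and $C(\theta-\theta')^2$. Let $\hat\theta$ be the mean of $m$ observations minus $\mu_0$, clipped to $[0,1]$. The Chernoff bound gives
$$\mathbb P_\theta(\hat\theta>y)\le e^{-md(y,\theta)}\ \ (\theta\le y\le1),\qquad \mathbb P_\theta(|\hat\theta-\theta|\ge y)\le2e^{-cmy^2}\ \ (y>0).\tag{4}$$

### C. Problem Formulation

Let $\theta_t^*$ be the smallest parameter present in period $t$. The learning regret per task is
$$R=\limsup_{T\to\infty}r_T,\qquad r_T=\frac1T\sum_{t=1}^T\mathbb E\big[x_t(\theta_{a_t}-\theta_t^*)\big].\tag{5}$$
This is the regret of [1], averaged over time and traffic. We seek its infimum $R^*$ over all policies. A policy may know $G$, $Q$, $L$, $\mu_0$ and the delay family.

An *input-blind* policy does not use the sizes. Its regret is the same as in the model with $x_t\equiv1$, so setting $s=0$ and $q=1$ in our results gives the input-blind optimum.

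## IV. Ladder-Based Task Offloading Algorithm

The algorithm monitors $k\le K$ positions and divides time into frames of $D$ periods. Newcomers in these positions are screened before joining a shortlist.

A *screening plan* is a list of tests $v=1,\dots,V$. Test $v$ has a depth $b_v\ge1$ and uses $m_v$ fresh observations. A newcomer begins with the first test. After each test, the resulting estimate determines whether the SeV is discarded, admitted, or sent to a deeper test. An empty plan admits every newcomer.

The *route* of an SeV consists of the tests and final verdict that it would receive if it never left and every test were completed. For a random newcomer, put
$$\lambda_v=\frac kL\,\mathbb P(\text{route visits }v),\qquad \kappa_v=\frac kL\,\mathbb E[\theta\,\mathbf 1\{\text{route visits }v\}].\tag{6}$$
Fix $\eta\in(0,1]$. Test $v$ owns the band of ranks $(p_{v-1},p_v]$, where
$$p_0=0,\qquad p_v=p_{v-1}+m_v\Big((1+\eta)\lambda_v+\frac{\ln^2L}{D}\Big).\tag{7}$$

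**Algorithm 1: Ladder-based task offloading.** In each period:

1. Remove departed SeVs and register newcomers. An SeV that arrived in frame $i$ and is sent to test $v$ takes it in frame $i+b_v$.
2. Let the *default* $a_t'$ be the shortlisted SeV minimizing $\hat\theta_n-\sqrt{A_0\ln L/N_n}$. Here $A_0$ is a large constant, $\hat\theta_n$ uses the $N_n$ observations made since admission, and the index is $-\infty$ if $N_n=0$. If the shortlist is empty, the default is position 1, and default observations are ignored.
3. Observe $\xi_t$. If it lies in the band of a test that some SeV has yet to finish in this frame, offload to that SeV. Otherwise offload to $a_t'$.
4. At the end of a frame, apply the outcomes of finished tests and discard SeVs whose tests are unfinished.

### A. The Dyadic Screening Plan

We always take
$$h=\Big(\frac{\ln^2L}{k}\Big)^{1/\beta},\qquad D=\Big\lceil k^{2/\beta}\ln^4L+\frac{k^{\gamma(1+1/\beta)}}{\ln^2L}\Big\rceil.\tag{8}$$
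The *dyadic plan* has tests $j=1,\dots,J$, where $J=\max\{0,\lfloor\log_2(1/h)\rfloor\}$. Test $j$ has depth $j$ and uses $m_j=\lceil A(j+\ell)4^j\rceil$ observations, where $A$ is a large constant and $\ell\ge1$ is a confidence parameter. An SeV passes if $\hat\theta\le2^{1-j}$ and is discarded otherwise. It is admitted after passing all the tests.

Slow SeVs are therefore eliminated on the smallest tasks. Appendix F refines the first few tests to obtain the optimal constant.

### B. Complexity and Signaling Overhead

Once the bands are computed, a period takes $O(k+\ln L)$ operations. No channel or CPU states are exchanged. Unlike ALTO, the algorithm uses the population statistics $G$, $\mu_0$ and $L$.

## V. Performance Analysis

### A. Regret of a Screening Plan

**Lemma 1.** Let $2\le k\le\min\{K,L\}$. Suppose that $V$ and the largest depth $b$ are $O(\ln L)$, that $p_V\le1/2$, and that:

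- (a) for every $\theta\le h$, the route ends in a discard with probability at most $\delta$;
- (b) for every $\theta\ge6h$, it ends in admission with probability at most $L^{-3}$;
- (c) $\psi:=\delta+(b+1)D/L\le1/2$.

Then Algorithm 1 satisfies
$$R\le\sum_vm_v\kappa_vQ(p_v)+C\epsilon_k\big(\psi+\mathbf 1\{k<K\}\big)+\frac{C\ln^6L}{L\epsilon_k}.\tag{9}$$

*Proof:* Appendix A.

### B. Regret Analysis under Arbitrary Density

Define the critical density $K^*=L^{\beta/\max\{2,\beta+\gamma\}}$, and let $H=H_1+H_2+H_3$, where
$$H_1(k)=\frac{k^{1/\beta}}L,\qquad H_2(k)=\frac{k^{\gamma(1-s/\beta)}}L,\qquad H_3(k)=\Big(\frac kL\Big)^{1+s}.\tag{10}$$

**Theorem 1.** For every $K\ge2$,
$$c\,H(\min\{K,K^*\})\le R^*\le C(\ln L)^C\,H(\min\{K,K^*\}).$$
Algorithm 1 with the dyadic plan achieves the upper bound.

*Proof:* Appendix C.

The term $H_1$ is the cost of telling the fastest SeVs apart, and its order does not depend on the sizes. The term $H_2$ balances the saving from waiting for a smaller task against the loss from leaving a fast newcomer unused. It has a larger exponent than $H_1$ exactly when $\beta>1+2s$. The term $H_3$ arises because newcomers need a fraction of order $K/L$ of all tasks, and even the smallest such fraction carries a share $\Lambda(K/L)$ of the bits.

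Setting $s=0$ shows that the input-blind optimum is $\tilde\Theta(\min\{K/L,L^{-1/(\beta+1)}\})$. Hence, when $K$ is at least a fixed positive power of $L$, **input-awareness gains a power of $L$ if and only if $s>0$ and $\beta>1$.**

**Proposition 1.** A policy that selects an untried SeV whenever one is present has $R\ge c\min\{K/L,1\}$. In particular, this holds for ALTO with any parameters.

*Proof:* Appendix D.

### C. Regret Analysis under Saturated Traffic

For $K\ge K^*$, Theorem 1 gives $R^*=\tilde\Theta(L^{-1/\max\{2,\beta+\gamma\}})$. At $\gamma=1$ this is the cumulative-regret exponent of [6]. As $\gamma\to0$ it tends to the simple-regret exponent of [7], where exploration is free. When $\beta+\gamma>2$, the logarithms can be removed.

**Theorem 2.** If $\beta+\gamma>2$ and $K\ge K^*$, then
$$cL^{-1/(\beta+\gamma)}\le R^*\le CL^{-1/(\beta+\gamma)}.$$

*Proof:* Appendix E.

### D. Exact Regret when Small Tasks Are Scarce

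Let $\alpha_0=0$ if $s=0$. For $s>0$, let
$$\alpha_0=\max\Big\{\frac{s}{1+s-1/\beta},\ \frac1{1+\gamma+\gamma/\beta}\Big\},$$
which is the exponent beyond which $H_3(L^\alpha)$ dominates the other two terms. Define
$$I(z)=\int_z^1\frac{dG(\theta)}{d(\theta,0)}.$$

**Theorem 3.** Let $\beta+\gamma>2$ and $K=\lceil L^\alpha\rceil$, with $\alpha$ fixed in the nonempty interval $(\alpha_0,\beta/(\beta+\gamma))$. Put
$$\ell=\ln\frac{\epsilon_K}{(K/L)^{1+s}}\sim\Big[(1+s)(1-\alpha)-\frac\alpha\beta\Big]\ln L.$$
Then, as $L\to\infty$,
$$R^*\sim\frac{q}{1+s}\Big(\frac{K\ell}{L}\Big)^{1+s}\int_0^1I(z)^{1+s}\,dz,\tag{11}$$
and the integral is finite.

*Proof:* Appendix F.

**Remark 1.** Rejecting an SeV with parameter $\theta$ takes about $\ell/d(\theta,0)$ tasks. A fraction $(K\ell/L)I(z)$ of all tasks must therefore go to SeVs slower than $z$. Formula (11) says that these can be the smallest tasks, for every level $z$ at once.

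In the experiments of [1], with six fixed SeVs, a single size threshold worked best. In dense traffic it is suboptimal.

**Corollary 1.** In the setting of Theorem 3, let $s>0$. Let $R_1^*$ be the optimal regret among policies that use sizes only through $\mathbf 1\{x_t\le x^-\}$, where $x^-$ may depend on $K$ and $L$. Then
$$\liminf_{L\to\infty}\frac{R_1^*}{R^*}\ge\frac{I(0)^s\int_0^1I(z)\,dz}{\int_0^1I(z)^{1+s}\,dz}>1.$$
If $\beta\le2$, then $I(0)=\infty$ and the ratio diverges.

*Proof:* Appendix G.

## VI. Examples

The values below are computed from the theorems. No simulations are reported.

### A. Sizes Extending Down to Zero

In [1], the bit delay is a sum of upload, execution and feedback terms. If their means are independent and uniform across vehicles, then $\beta=3$. With sizes uniform on $[0,2]$, the regrets are as follows, up to logarithms.

| Density | Optimum | Input-blind optimum | Lower bound for ALTO |
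|---|---|---|---|
| $K\le L^{3/5}$ | $K^{1/3}/L$ | $K/L$ | $K/L$ |
| $L^{3/5}\le K\le L^{3/4}$ | $(K/L)^2$ | $K/L$ | $K/L$ |
| $L^{3/4}\le K\le L^{6/7}$ | $(K/L)^2$ | $L^{-1/4}$ | $K/L$ |
| $K\ge L^{6/7}$ | $L^{-2/7}$ | $L^{-1/4}$ | $\min\{K/L,1\}$ |

For $G(z)=z^3$ and Gaussian delays of variance $\sigma^2$, we have $I(z)=6\sigma^2(1-z)$. For $3/5<\alpha<6/7$, Theorem 3 gives
$$R^*\sim12\sigma^4\Big(2-\frac{7\alpha}3\Big)^2\Big(\frac{K\ln L}{L}\Big)^2.$$
A single threshold loses a factor of at least $3/2$.

### B. Sizes Bounded Away from Zero

The synthetic experiments of [1] use sizes uniform on $[0.2,1]$ Mbits, so $s=0$ and $q=1/3$. For $\beta>1$ and $0<\alpha<\beta/(\beta+1)$, input-awareness is then asymptotically worth a factor of exactly 3. The polynomial gain requires very small tasks that remain informative about the bit delay.

## VII. Conclusions

Small tasks are a limited resource for learning in dense traffic, and their supply can determine the exponent of the optimal regret. We have found this exponent at every density, and the leading constant in the regime where the supply runs short. Logarithmic gaps remain outside the ranges of Theorems 2 and 3. Other open problems are to find the constant at saturation and to allow a fixed setup delay, which would limit what very small tasks reveal.

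## Appendix A: Proof of Lemma 1

For each SeV, draw in advance a separate observation sequence for each test and for the shortlist. Routes are then independent across SeVs and independent of departures and ranks.

The regret in period $t$ is at most
$$x_t\theta_{a_t}\mathbf 1\{\text{the task is used in a test}\}+x_t(\theta_{a_t'}-\theta_t^*).$$
Tasks used in test $v$ have size at most $Q(p_v)$, and monitored newcomers arrive at rate $k/L$. The first term therefore contributes at most the sum in (9). Since $a_t'$ is chosen before $\xi_t$ is seen, the second term has expectation $\mathbb E[\theta_{a_t'}-\theta_t^*]$.

**Overflow.** Say that a frame *overflows* if, for some $v$, its number of ranks in band $v$ is less than $m_v$ times the number of routes that visit test $v$ in that frame. Without overflow, every SeV that stays finishes its test.

The routes in question all start in one earlier frame, so their number is dominated by a binomial variable of mean $\lambda_vD$. Put $y=(1+\eta/2)\lambda_vD+\frac12\ln^2L$. The number of ranks in the band is binomial with mean at least $(1+\eta/3)m_vy$. By Chernoff bounds, the first count is at most $y$ and the second is at least $m_vy$, except with probability $2e^{-c\ln^2L}$.

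**Regular periods.** Call $t>L^2+1$ *regular* if:

- all currently monitored SeVs arrived after $t-L^2$;
- no frame ending in $(t-L^2,t)$ overflowed;
- no currently monitored SeV has both $\theta\ge6h$ and an admitting route;
- for each currently monitored SeV and each $N\le L^2$, the estimate from the first $N$ terms of its shortlist sequence is within $\sqrt{A_0\ln L/N}$ of its parameter.

This event is independent of $\xi_t$. By (4), (b) and union bounds, it fails with probability $O(L^{-2})$ when $A_0$ is large. Irregular periods thus contribute $O(L^{-2})$.

**Quality of the shortlist.** Let $\theta_t^S$ be the smallest parameter on the shortlist, or 1 if it is empty. In a regular period, the shortlist contains every monitored SeV with an admitting route and age at least $(b+1)D$. For $z\le\min\{h,1\}$, each monitored position independently holds such an SeV with parameter at most $z$ with probability at least $(1-\psi)G(z)$. If $h<1$, then $(1-G(h)/2)^k\le e^{-c\ln^2L}$. Hence
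$$\begin{aligned}\mathbb E\theta_t^S&\le\int_0^1\big(1-(1-\psi)G(z)\big)^kdz+O(L^{-2})\\&\le\int_0^1(1-G(z))^kdz+\psi\int_0^1kG(z)\big(1-G(z)/2\big)^{k-1}dz+O(L^{-2}).\end{aligned}$$
By (1), both integrals in the last line are at most $C\epsilon_k$. The first equals $\mathbb E\theta_t^*$ when $k=K$. This gives the middle term of (9).

**Choice within the shortlist.** Fix a dyadic $y\in[L^{-2}/2,1]$, and consider regular periods with $y<\theta_{a_t'}-\theta_t^S\le2y$. In each of them the default is used with conditional probability at least $1/2$. The index rule implies $N_{a_t'}\le4A_0\ln L/y^2$. Each SeV is therefore used as the default at most $C\ln L/y^2$ times in these periods.

Such an SeV has $\theta\le6h$ and overlaps in time with another monitored SeV whose parameter lies in $[\theta-2y,\theta]$. By (1), a given ordered pair satisfies these parameter conditions with probability at most $Ch^{2\beta-1}y$. The expected number of overlapping ordered pairs up to time $T$ is at most $2k(k+kT/L)$. The long-run contribution of this scale is thus at most
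$$C\,y\cdot\frac{\ln L}{y^2}\cdot\frac{k^2}{L}\,h^{2\beta-1}y=\frac{C\ln^5L}{Lh}.$$
There are $O(\ln L)$ scales, $h\ge\epsilon_k$, and smaller gaps contribute $O(L^{-2})$. This gives the last term of (9). ∎

## Appendix B: Two Lemmas for the Lower Bounds

Fix a policy and a horizon $T$. The first lemma is a form of the bathtub principle.

**Lemma 2.** Let $E_t\subseteq W_t$ be events, with $W_t$ independent of $\xi_t$ and $\mathbb P(W_t)\le w$. Put $f=\frac1T\sum_t\mathbb P(E_t)$. Then
$$\frac1T\sum_t\mathbb E[x_t\mathbf 1_{E_t}]\ge w\Lambda(f/w).$$

*Proof.* Take $0<p<f/w$ and $y=Q(p)$. We have $x_t\mathbf 1_{E_t}\ge y\mathbf 1_{E_t}-(y-x_t)_+\mathbf 1_{W_t}$ and $\mathbb E(y-x_t)_+=yp-\Lambda(p)$. The average is therefore at least $yf-w(yp-\Lambda(p))\ge w\Lambda(p)$. Let $p\uparrow f/w$. ∎

Let $\theta_{t,i}$ be the parameter of the occupant of position $i$ in period $t$, and $N_{t,i}$ the number of tasks it received before $t$. Write $a_t=i$ if it is selected. Let $\Omega_{t,i}$ be an event determined by the departure times and the parameters of the other SeVs. Put $\omega=\frac1T\sum_{t,i}\mathbb P(\Omega_{t,i})$, assumed positive, and define
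$$\pi(\theta)=\frac1{\omega T}\sum_{t,i}\mathbb E\big[x_t\mathbf 1\{a_t=i\}\mathbf 1_{\Omega_{t,i}}\mid\theta_{t,i}=\theta\big],\qquad \bar N(\theta)=\frac1{\omega T}\sum_{t,i}\mathbb E\big[N_{t,i}\mathbf 1_{\Omega_{t,i}}\mid\theta_{t,i}=\theta\big].$$
Let $f(B)=\frac1T\sum_t\mathbb P(\theta_{a_t}\in B)$, and let $\mathrm{kl}$ denote the Bernoulli divergence.

**Lemma 3.** We have $0\le\pi\le1$. For all $\theta,\theta'$ and all intervals $B$,
$$\bar N(\theta)\,d(\theta,\theta')\ge\mathrm{kl}(\pi(\theta),\pi(\theta'))\ge\tfrac12\pi(\theta')-\pi(\theta),\tag{12}$$
$$\omega\int_B\bar N\,dG\le Lf(B).\tag{13}$$

*Proof.* Fix $(t,i)$ and condition on the departure times and the other parameters. The conditional expectation $Z$ of $x_t\mathbf 1\{a_t=i\}$, given the history before $\xi_t$, is a $[0,1]$-valued function of that history. By the chain rule, the laws of the history under $\theta$ and $\theta'$ have divergence $\mathbb E_\theta[N_{t,i}]\,d(\theta,\theta')$. By data processing, in the form used in [15], this is at least $\mathrm{kl}(\mathbb E_\theta Z,\mathbb E_{\theta'}Z)$. Average over the conditioning on $\Omega_{t,i}$ and over $(t,i)$. Joint convexity of $\mathrm{kl}$ gives the first inequality in (12).

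The second follows from the variational formula for divergence, which gives
$$\mathrm{kl}(u,v)\ge-u\ln2-\ln(1-v/2)\ge v/2-u.$$

The left side of (13) counts each task at most once for every later period in which its SeV is present. The remaining stay is independent of the past and has mean $L-1$. ∎

## Appendix C: Proof of Theorem 1

Put $S=(K^*)^{-1/\beta}=L^{-1/\max\{2,\beta+\gamma\}}$. Then
$$H_1(K^*)=\frac{S}{LS^2},\qquad H_2(K^*)=\frac S{LS^{\gamma(\beta+1)}},\qquad H_3(K^*)=\frac S{(LS^{\beta+\gamma})^{1+s}}.\tag{14}$$
Since $\gamma(\beta+1)\le\beta+\gamma$, it follows that $S\le H(K^*)\le3S$. Also $H(k)\le2H(k')$ for $1\le k\le k'$, because $H_1$ and $H_3$ increase and $H_2$ either increases or is at most $H_1$.

### 1) Cost of the dyadic plan

Suppose that
$$2\le k\le\min\{K,\lceil K^*\rceil\},\quad k^{2/\beta}\le L/\ln^6L,\quad 1\le\ell\le C\ln L,\quad J+\ell\ge c\ln L.\tag{15}$$
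By (4), test $j$ discards an SeV with $\theta\le2^{-j}$, or passes one with $\theta\ge3\cdot2^{-j}$, with probability at most $2e^{-cA(j+\ell)}$. If $J\ge1$ then $h\le2^{-J}<2h$, and if $J=0$ then $6h>1$. For large $A$, conditions (a) and (b) therefore hold with $\delta=e^{-\ell}$.

Reaching test $j\ge2$ requires passing test $j-1$. For large $A$ this gives
$$\lambda_j\le C\frac kL2^{-j\beta},\qquad\kappa_j\le C\frac kL2^{-j(\beta+1)}.\tag{16}$$
Since $m_j\le C4^j\min\{j\ell,\ln L\}$, summing (7) yields
$$p_j\le C\frac{k\ell}L\,j^22^{j(2-\beta)_+}+O\Big(\frac{4^j\ln^3L}D\Big).\tag{17}$$
As $2^J\le k^{1/\beta}$, (8) and (15) imply $p_J=O(1/\ln L)$ and $D=O(L/\ln^2L)$. Thus $\psi\le e^{-1}+o(1)$, and Lemma 1 applies.

Let $\nu=\beta-1-s(2-\beta)_+$, which is positive exactly when $\beta+\gamma>2$. For any $j_0\ge1$, (3), (16) and (17) give
$$\sum_{j=j_0}^Jm_j\kappa_jQ(p_j)\le C\Big(\frac{k\ell}L\Big)^{1+s}\sum_{j=j_0}^Jj^{1+2s}2^{-j\nu}+\mathbf 1\{s>0\}\,\tilde O\big(H_1(k)+H_2(k)\big).\tag{18}$$
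To check the last term, note that for $s>0$ the second part of (17) contributes $\tilde O\big(\frac kL2^{-j(\beta-1)}(4^j/D)^s\big)$ for each $j$. This is a power of $2^j$, so it is largest at an endpoint of $[1,k^{1/\beta}]$. By (8), the endpoint values are $\tilde O(H_2(k))$ and $\tilde O(H_1(k))$. For $s=0$ we simply use $Q(p_j)\le C$.

By (8), the other terms of (9) total at most
$$C\epsilon_k\big(\delta+\mathbf 1\{k<K\}\big)+\tilde O(H_1(k))+O(H_2(k)/\ln L).\tag{19}$$

### 2) Upper bound

Take $\eta=1$, $\ell=\ln L$ and $k=\min\{K,\lfloor K^*/\ln^{3\beta}L\rfloor\}$, so that (15) holds. If $\nu\ge0$, the first term of (18) is $\tilde O(H_3(k))$. If $\nu<0$, it is
$$\tilde O\big((k/L)^{1+s}\epsilon_k^{\nu}\big)=\tilde O\big(\epsilon_k(L\epsilon_k^2)^{-1-s}\big)=\tilde O(H_1(k)).$$
If $k<K$, then $k$ is within a power of $\ln L$ of $K^*$, so $\epsilon_k=\tilde O(S)=\tilde O(H(k))$. Hence $R=\tilde O(H(k))$, which proves the upper bound.

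### 3) Lower bound on the excess delay

Let $\varepsilon=\frac2T\sum_t\mathbb E[x_t\theta_{a_t}]$. We show that every policy has
$$\varepsilon\ge cS.\tag{20}$$
By (1), there is a constant $A_1\ge2$ such that $G([z/2,z])\ge8G(\varepsilon)$ whenever $A_1\varepsilon\le z\le1$. If $A_1\varepsilon>1$, then (20) already holds.

Otherwise, apply Lemma 3 with every $\Omega_{t,i}$ the sure event. Then $\omega=K$, $K\int\pi\,dG=1$ and $K\int\theta\pi\,dG=\varepsilon/2$. By Markov's inequality, some $\theta'\le\varepsilon$ has $K\pi(\theta')\ge1/(2G(\varepsilon))$. For $A_1\varepsilon\le z\le1$, integrate (12) over $B=[z/2,z]$ and use (13):
$$Cz^2Lf(B)\ge\frac{G(B)}{4G(\varepsilon)}-1\ge c\,(z/\varepsilon)^\beta.$$
Taking $z=A_1\varepsilon$ and using $f(B)\le1$ gives $\varepsilon\ge cL^{-1/2}$. Taking $z=1$ and using Lemma 2 with $w=1$ gives $\varepsilon\ge\Lambda(f(B))\ge c(L\varepsilon^\beta)^{-1-s}$, that is, $\varepsilon\ge cL^{-1/(\beta+\gamma)}$. This proves (20).

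### 4) Lower bound on the regret

Let $T\ge2L$, $r=r_T$ and $\epsilon=\epsilon_K$. The first decision is uninformed, so $r>0$. Put $U=\lceil A_2rL/\epsilon\rceil$, where $A_2$ is a large constant chosen below.

If $U>L$, then $r\ge c\epsilon$. Since $\varepsilon/2=r+\mathbb E\theta_1^*\le r+C\epsilon$, (20) gives $r\ge cS\ge cH(\min\{K,K^*\})$.

Suppose instead that $U\le L$. Let $\Omega_{t,i}$ be the event that:

- $t>U$ and the occupant of $i$ has age less than $U$;
- the best of the other occupants has age at least $U$ and parameter in $[\epsilon/4,\epsilon/2]$.

Ages are independent of parameters, so (1) gives $\omega\ge cKU/L$.

On $\Omega_{t,i}\cap\{\theta_{t,i}\le\epsilon/8\}$, position $i$ is best by a margin of at least $\epsilon/8$. These events are disjoint over $i$. Next fix $z\in[\epsilon,1]$ and $B=[3z/4,z]$. On $\Omega_{t,i}\cap\{\theta_{t,i}\in B\}$, selecting $i$ loses at least $z/4$ per bit. Therefore
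$$r\ge\frac{\epsilon\omega}8\int_0^{\epsilon/8}(1-\pi)\,dG,\qquad r\ge\frac{z\omega}4\int_B\pi\,dG.$$
Both $\epsilon\omega G(\epsilon/8)$ and $z\omega G(B)$ are at least $c\epsilon U/L\ge cA_2r$, with $c$ independent of $A_2$. For large $A_2$, some $\theta'\le\epsilon/8$ therefore has $\pi(\theta')\ge1/2$, and $\int_B\pi\,dG\le G(B)/8$. Now (12) gives
$$\omega\int_B\bar N\,dG\ge c\,\frac{KU}L\,z^{\beta-2}.\tag{21}$$
If $U=1$, the left side would vanish. Hence $U\ge2$, and so $U\le2A_2rL/\epsilon$.

Let $W_t$ be the event that a newcomer with parameter in $B$ arrived in one of the periods $t-U+1,\dots,t$. Let $E_t$ be the event that such a newcomer is selected in period $t$ and $\theta_t^*\le\epsilon/2$. Every task counted in (21) was sent in a period in which this event occurred, because the older SeV was already present. Each task is counted at most $U$ times. Thus
$$\frac1T\sum_t\mathbb P(E_t)\ge c\frac KLz^{\beta-2},\qquad\mathbb P(W_t)\le C\frac{KU}Lz^\beta.$$

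With $z=\epsilon$, the inclusion $E_t\subseteq W_t$ forces $U\ge c\epsilon^{-2}$. Hence $r\ge cH_1(K)$.

With $z=1$, the loss on $E_t$ is at least $1/4$ per bit. Lemma 2, first with $w=1$ and then with $w=CKU/L$, gives
$$r\ge c(K/L)^{1+s},\qquad r\ge c\frac KLU^{-s}\ge c\frac KL\Big(\frac{\epsilon}{rL}\Big)^s.$$
These say that $r\ge cH_3(K)$ and $r\ge cH_2(K)$. So $r\ge cH(K)\ge cH(\min\{K,K^*\})$. ∎

## Appendix D: Proof of Proposition 1

Let $F$ be the event that a newcomer arrives in period $t\ge2$. Then $\mathbb P(F)\ge\frac12\min\{K/L,1\}$. On $F$ the selected SeV is untried, so its parameter has law $G$ given the history, $x_t$ and the other parameters.

Let $i$ be an unselected position in $\{1,2\}$. The event $\{\theta_{t,i}\le1/3\}$ contains $\{\theta_{t,1},\theta_{t,2}\le1/3\}$, which is independent of $F$ and $x_t$. The expected regret in period $t$ is therefore at least $\frac13(1-G(2/3))\,G(1/3)^2\,\mathbb P(F)$. ∎

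## Appendix E: Proof of Theorem 2

The lower bound is part of Theorem 1. For the upper bound, use the dyadic plan with $k=\lceil K^*\rceil$ and $\ell=\eta=1$. Then $J\ge c\ln L$, and (15) holds because $\beta+\gamma>2$.

Since $\nu>0$, the first term of (18) is $O(H_3(k))=O(S)$. By (14), $H_1(k)$ is smaller than $S$ by a power of $L$, and so is $H_2(k)$ when $s>0$. Finally, $\epsilon_k\le S$ and $H_2(k)=O(S)$. Thus (18) and (19) are both $O(S)$. ∎

## Appendix F: Proof of Theorem 3

Write $\epsilon=\epsilon_K$ and $\tau=K\ell/L$. By (1),
$$I(z)\le Cz^{-(2-\beta)_+}\ln(e/z).\tag{22}$$
As $(2-\beta)(1+s)<1$, the integral in (11) is finite.

The condition $\alpha>\alpha_0$ makes $H_1(K)$ smaller than $H_3(K)$ by a power of $L$. If $s>0$, the same holds for $H_2(K)$, and $1/D$ is smaller than $K/L$ by a power of $L$. If $s=0$, then $H_2=H_3$. By (14), $\alpha_0<\beta/(\beta+\gamma)$.

### 1) Lower bound

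It suffices to consider policies and horizons with
$$r=r_T\le C\tau^{1+s}=C\epsilon e^{-\ell}\ell^{1+s}.$$
The error terms below are uniform over them.

Let $\Omega_{t,i}$ be the event that all other occupants have parameters above $2\epsilon/\ell$. Then $\omega=(1-o(1))K$. The margin argument of Appendix C gives
$$r\ge\frac{\epsilon\omega}\ell\int_0^{\epsilon/\ell}(1-\pi)\,dG.$$
Since $\omega G(\epsilon/\ell)\ge c\ell^{-\beta}$, some $\theta'\le\epsilon/\ell$ has $1-\pi(\theta')\le C\ell^{2+s+\beta}e^{-\ell}$. Using $\mathrm{kl}(u,v)\ge(1-u)\ln\frac1{1-v}-\ln2$ in (12), we get
$$\bar N(\theta)\,d(\theta,\theta')\ge(1-\pi(\theta))(1-o(1))\,\ell-\ln2.$$

Fix $z_0>0$. We have $\int\pi\,dG\le1/\omega=o(1)$, and $d(\theta,\theta')\to d(\theta,0)$ uniformly on $[z_0,1]$. By (13),
$$f([z,1])\ge\tau\,(I(z)-o(1))\qquad\text{uniformly for }z\in[z_0,1].\tag{23}$$
Moreover,
$$\theta_{a_t}-\theta_t^*\ge\int_{z_0}^1\mathbf 1\{\theta_{a_t}\ge z\}\,dz-\mathbf 1\{\theta_t^*>z_0\}.$$
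Lemma 2 with $w=1$ therefore gives
$$r\ge\int_{z_0}^1\Lambda\big(f([z,1])\big)\,dz-(1-G(z_0))^K.\tag{24}$$
The last term decays faster than any power of $L$. Substitute (23), apply (3), and let $L\to\infty$ and then $z_0\downarrow0$. This proves the lower bound in (11).

### 2) Upper bound

Take $k=K$, so that (15) holds. Fix $\eta$, an integer $j_0\ge3$, and $z_0=2^{-j_0}$. Put $y_i=1-i(1-z_0)/M$ for $0\le i\le M+1$, with $M$ so large that $y_{M+1}>0$. Use the following tests, with their bands in the order listed.

- A *pilot test* of depth 1 uses $\lceil\sqrt{\ln L}\rceil$ observations. An estimate in $(y_i,y_{i-1}]$, where $1\le i\le M$, leads to class test $i$. An estimate at most $z_0$ leads to dyadic test $j_0$.
- *Class test* $i$, for $i=1,\dots,M$, has depth 2 and uses $\lceil\ell/d(y_{i+1},h)\rceil$ observations. An estimate above $y_{i+1}$ leads to a discard. Any other estimate leads to dyadic test $j_0$.
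- Dyadic tests $j_0,\dots,J$ are as before.

Since $h\to0$ and $d(y,\theta)$ decreases in $\theta\le y$, (4) shows that (a) holds with $\delta=2e^{-\ell}$. Condition (b) is still enforced by test $J$.

Let $L\to\infty$ with the grid fixed. An SeV with $\theta\in(y_i,y_{i-1})$ takes class test $i$ and is discarded there, with probability tending to one. An SeV with $\theta<z_0$ skips the class tests with probability tending to one.

Put $G_i=G(y_{i-1})-G(y_i)$. By dominated convergence, class test $i$ has $\lambda\sim(K/L)G_i$ and $\kappa\le(1+o(1))(K/L)y_{i-1}G_i$. Likewise, (16) holds at $j_0$ for large $L$, with $C$ independent of $j_0$ and $M$. It holds for $j>j_0$ as before.

Define
$$I_i=\sum_{i'\le i}\frac{G_{i'}}{d(y_{i'+1},0)}.$$
By uniform continuity, $\max_i|I_i-I(y_i)|\to0$ as $M\to\infty$. Take $M$ large enough that $I_M\le2I(z_0)$. The band of class test $i$ ends at
$$(1+\eta+o(1))\,\tau I_i+O(\ln^3L/D).$$
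By (22), inequality (17) remains valid for $j\ge j_0$, with the constant in its first term independent of $j_0$ and $M$. Thus Lemma 1, (18) and (19) apply.

Because $\epsilon\delta=2(K/L)^{1+s}$, the terms in (19) are $o(\tau^{1+s})$. So is the cost of the pilot, which uses $o(\ell)$ observations. By (18), the dyadic tests cost at most
$$\Big(C\sum_{j\ge j_0}j^{1+2s}2^{-j\nu}+o(1)\Big)\tau^{1+s}.\tag{25}$$
By (2), the class tests cost at most
$$(1+o(1))\,q(1+\eta)^s\,\tau^{1+s}\sum_{i=1}^M\frac{y_{i-1}G_i}{d(y_{i+1},0)}\,I_i^s.$$
Here the term $O(\ln^3L/D)$ is $o(\tau)$ if $s>0$. If $s=0$, we only need the band endpoints to tend to zero.

As $M\to\infty$, the last sum converges to
$$\int_{z_0}^1\frac{\theta I(\theta)^s}{d(\theta,0)}\,dG(\theta)=\gamma\Big(z_0I(z_0)^{1+s}+\int_{z_0}^1I(z)^{1+s}dz\Big)\le\gamma\int_0^1I(z)^{1+s}dz.$$
The equality is integration by parts, and the inequality holds because $I$ decreases.

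Finally let $j_0\to\infty$ and $\eta\downarrow0$. Since $\nu>0$, the sum in (25) tends to zero, and the upper bound in (11) follows. ∎

## Appendix G: Proof of Corollary 1

Let $p=\mathbb P(x_t\le x^-)$. Replacing $x_t$ by its conditional mean given $\mathbf 1\{x_t\le x^-\}$ leaves the regret of the policy unchanged. The new Lorenz curve $\Lambda_p$ joins $(0,0)$, $(p,\Lambda(p))$ and $(1,1)$ by straight segments. Hence
$$\Lambda_p(f)\ge f-p,\qquad\text{and}\qquad\Lambda_p(f)\ge f\Lambda(p)/p\quad\text{if }p>0.$$

It suffices to consider a sequence of $L$ along which $r=O(\tau^{1+s})$. The proofs of (23) and (24) use only that the sizes are i.i.d. with mean one, so both hold with $\Lambda_p$ in place of $\Lambda$.

Fix $z_1\in(0,1)$. Apply the first bound on $\Lambda_p$ in (24), with $z_0=z_1/2$, and keep only $z\le z_1$. Since $r=o(\tau)$, this forces $p\ge(1-o(1))\tau I(z_1)$. The ratio $\Lambda(p)/p$ is nondecreasing, so the second bound, (3) and (24) give
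$$r\ge(1-o(1))\,\gamma q\,\tau^{1+s}I(z_1)^s\int_{z_1}^1I(z)\,dz.$$
Divide by (11) and let $z_1\downarrow0$. The resulting bound exceeds one because $I(z)<I(0)$ for $z>0$. If $\beta\le2$, then $g(\theta)/d(\theta,0)$ has order $\theta^{\beta-3}$ near zero, so $I(0)=\infty$. ∎
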